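# Collect First, Join Later: Safety of Staged Data-Aware BPMN with Acyclic Catalogs and Multiset Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-aware BPMN processes (DABs) operate on a read-only catalog and an unbounded repository. Their safety is known to be decidable under a locality condition that prevents the process from ever comparing two stored tuples. We show that a relation needs this restriction only while it is being filled. Call a DAB *staged* if no cycle of its control flow both inserts into a relation and joins it, and conditional updates on cycles take no parameters. We consider acyclic catalogs, multiset insertion, data compared only by equality, quantifier-free update filters, and no negated repository atoms. In this setting, safety of staged DABs over all catalogs is decidable. It is complete for the double-Ackermann class $\mathbf F_{\omega\cdot2}$, and Ackermann-complete without conditional updates. Dropping either condition on cycles, or adding repository keys or guaranteed fresh inputs, makes it undecidable.

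## 1 Introduction

Calvanese, Ghilardi, Gianola, Montali and Rivkin [1] introduced DABs to verify BPMN processes together with their data. A DAB reads a *catalog*, stores tuples in a *repository*, and keeps working values in *case variables*. It is safe if it avoids the undesired states whatever the catalog contains. For unbounded repositories, [1] obtains decidability from an acyclic catalog and a *locality principle*: the process retrieves one tuple at a time, and forgets its case variables when it does so.

Catalog and repository are thus treated very differently. The former can be joined freely and the latter not at all. The running example of [1] shows the cost. A hiring process collects applications and then selects a winner, but it cannot compare two applications, even after the collection has closed and no further application can arrive.

Related frameworks have similar limits. Hierarchical artifact systems restrict what survives an access to a read-write relation [2,3]. The decidable array-based artifact systems with unbounded relations are local, or else tree-like, with one data column per relation [4]. Later extensions rely on these classes for termination [5,6]. Some restriction is necessary, since coverability is undecidable for Petri nets whose tokens carry pairs of data values [7].

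This suggests the question we study: *can a repository relation be joined as freely as the catalog once the process has stopped filling it?* Such a relation is not an arbitrary catalog. It is the output of an infinite-state computation, so it may be highly structured and correlated with the rest of the state.

Our *first contribution* is a positive answer, under the assumptions listed in the abstract. We divide runs into phases, within which no relation is both inserted into and joined. For each number of phases we bound the length of a shortest counterexample. This decides safety of staged DABs, and gives a decidable under-approximation for the others. The proof shows that a phase leaves behind a bounded exceptional part, together with tuples that it could have produced in any other arrangement.

Our *second contribution* is the exact complexity. Safety of staged DABs is $\mathbf F_{\omega\cdot2}$-complete, and $\mathbf F_\omega$-complete without conditional updates. Two phases and an empty catalog suffice for both lower bounds. Our *third contribution* is that four natural relaxations are undecidable.

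To our knowledge these results are new, but several ingredients have precedents. Bounding phases follows reversal-bounded and context-bounded analysis [8,9]. A different bound, on recency, was used for database-driven systems in [10]. Generic catalogs come from the amalgamation and model-completion methods of [11,4]. Our supplies adapt the simple ideals of [12,13] to tuples, and our greedy selection is the one behind the sunflower lemma [14]. The lower bounds use Schnoebelen's forward and backward computations [15], with counters indexed by data as in [16], and a growing token pool as in [17].

## 2 Data-aware BPMN

We recall what we need from [1] and fix our conventions.

### 2.1 Data and Updates

**Data schema.** Values are typed and compared only by equality. A primitive type has an infinite domain, or an explicitly listed finite one whose elements count as constants. Each catalog relation has a key column of its own infinite id type. Its other columns hold primitive values or foreign keys, and the foreign keys are *acyclic*. A value of an id type is `undef` or the key of a catalog row. The repository is a finite multiset of *facts* $R(\bar a)$. Initially it is empty and all case variables are `undef`.

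**Updates.** An update specification has a precondition and an effect. The precondition is a union of conjunctive queries, which may contain equalities, disequalities and negated catalog atoms. We split each union into separate specifications. The effect assigns case variables and may insert or delete one fact. Alternatively it is a *conditional update*, which rewrites every fact of one relation by a case distinction. Such an update is *parameter-free* if it mentions no case variable and no answer variable of the precondition.

Unless stated otherwise, we assume the following.

- Insertion has multiset semantics, and deletion removes one copy.
- Repository atoms are never negated, in preconditions or in properties.
- The filters of conditional updates are quantifier-free.
- Tasks are atomic. A nonatomic task can be split in two, with its binding kept in additional case variables.

**Properties.** A property is a query of the same form as a precondition, which may also inspect the lifecycle states of blocks. A DAB is *unsafe* if, for some catalog instance, some run reaches a state satisfying the property.

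### 2.2 Staged Processes

As in [1], each block has at most one running instance. The assignments of lifecycle states to blocks therefore form a finite *control graph*, whose edges carry conditions and update specifications.

**Definition 1.** A specification *loads* from $R$ if the following hold.

1. Its precondition is $\chi\land R(\bar y)\land\xi$, where $\chi$ and $\xi$ contain no repository atom, and $R(\bar y)\land\xi$ contains no case variable and no variable of $\chi$.
2. Its effect assigns every case variable a constant or a variable of $R(\bar y)\land\xi$. It inserts nothing, and deletes either nothing or $R(\bar y)$.

Any other specification *joins* each repository relation that it queries or deletes from.

A DAB is *local* if it has no joins and its conditional updates are parameter-free. This is the class of [1, Theorem 3], read according to the locality principle stated there. Condition 2 makes explicit that assigned values do not come from $\chi$. Otherwise $\chi$ could carry the case variables across a load, and every join would be expressible.

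**Definition 2.** A DAB is *staged* if, along every closed walk of its control graph, (i) no relation is both inserted into and joined, and (ii) all conditional updates are parameter-free.

Local DABs are staged, and so are loop-free ones. Properties are not restricted further, and in particular need not be separated in the sense of [1].

**Example 1.** The hiring process fills $\mathit{Application}(\mathit{job},\mathit{user},\mathit{score},\mathit{eligible})$ in a loop, with scores from a finite range. Suppose that it then names a provisional winner and enters a second loop, which repeatedly sets $\mathbf{winner}=u$ under the precondition
$$\mathit{Application}(j,\mathbf{winner},s,\mathtt{true})\land \mathit{Application}(j,u,s',\mathtt{true})\land u\ne\mathbf{winner}\land s'>s .$$
This process is not local. It is staged, because no cycle passes through both loops.

### 2.3 Execution Semantics

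We use a normal form. A *configuration* consists of a control state, a valuation $\bar x$ of the variables, and a repository. Each control edge carries one of these instructions:

- `step` $\varphi$ replaces $\bar x$ by any $\bar x'$ satisfying the quantifier-free catalog formula $\varphi(\bar x,\bar x')$.
- `insert` $R(\bar y)$ adds a fact built from variables.
- `has` $R(\bar y)$ requires that fact to be present, and `take` $R(\bar y)$ also removes it. These are the *joins*.
- `load` $R$ copies some fact of $R$ into designated variables and sets all others to `undef`. One variant also removes the fact.
- `update` performs a conditional update.

A loading specification becomes a step testing $\chi$, a load, and a step that tests the rest of the precondition and assigns the variables. Any other specification first guesses its binding into auxiliary variables. It then executes one `has` per repository atom and applies its effect. The property is translated in the same way, into paths leading to a new state `bad`.

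A configuration *covers* another if they agree on control state and valuation and its repository includes the other's. Any run from the covered configuration can also be executed from the covering one.

**Definition 3.** A *phase* is either a single update with parameters, or a run segment without such updates in which no relation is both inserted into and joined.

In a staged DAB, every run segment inside a strongly connected component is a phase, and so is every single instruction. Hence a run has at most twice as many phases as there are control states.

## 3 Parameterized Verification of Safety Properties

### 3.1 Verification Results

Let $F_0(x)=x+1$ and $F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$. For $\beta\in\{0,\omega\}$, let $F_{\beta+\omega}(x)=F_{\beta+x+1}(x)$. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$ with $p$ from a lower level of the hierarchy. Hardness refers to reductions from lower levels [18].

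Throughout, $\beta=\omega$ if conditional updates are allowed, and $\beta=0$ otherwise. Let $w$ be the number of terms obtained from two valuations by following catalog attributes. Let $n$ bound $w^2+1$, the size of the normal form, and the number of such terms obtained from the constants. By acyclicity, we can take $n$ exponential in the input size.

**Theorem 1.** *Under the conventions of Section 2, a DAB that has an unsafe run with at most $m$ phases has one with at most $m$ phases and at most $F_{\beta+O(mw^2)}(n)$ instructions. The existence of such a run is therefore decidable.*

**Theorem 2.** *Under the same conventions, safety of staged DABs is $\mathbf F_{\omega\cdot2}$-complete. Without conditional updates it is $\mathbf F_\omega$-complete. Both lower bounds hold for an empty catalog and two phases.*

**Theorem 3.** *Safety is undecidable, even with an empty catalog, for each of the following classes:*

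1. *DABs that satisfy only condition (ii) of Definition 2;*
2. *DABs that satisfy only condition (i);*
3. *staged DABs with set insertion and a declared repository key;*
4. *staged DABs that can request an input different from all values used so far.*

Theorem 1 does not follow from termination of backward reachability. Consider a loop that follows the edges of a relation $E$ from the constant $0$ until it meets $1$, with no insertions anywhere. This DAB is staged and never completes. Yet a repository holding a simple path of length $k$ needs $k$ iterations to complete, so the iterated preimages never stabilize.

### 3.2 Upper Bounds

We use three known bounds.

- **(B1)** In a vector addition system with states, a coverable configuration is covered by a run of length elementary in the size of the instance [19].
- **(B2)** Call a sequence *bad* if no element is below a later one. A bad sequence in $Q\times\mathbb N^k$, with $Q$ finite, whose $i$th element has entries at most $s+i$, has length at most $F_\omega(p(|Q|+k+s))$. Here $p$ is a fixed primitive recursive function [20; 18, §3.2].
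- **(B3)** Let $g=F_\gamma$, $s\ge r$, and $\omega^r>\alpha_0>\dots>\alpha_\ell$. If the coefficients and exponents of $\alpha_i$ are at most $g^i(s)$, then $g^\ell(s)\le F_{\gamma+r}(s)$. This is [21, Theorem 3.3 and (14)], since the Hardy function $g^{\omega^r}$ equals $F_{\gamma+r}$.

All indices $\gamma$ below have the form $\beta+k$ with $k$ finite. A fixed composition of $F_\gamma$ and fixed primitive recursive functions is bounded by $F_{\gamma+O(1)}$ on positive arguments.

**Generic catalogs.** A set of values is *closed* if it contains the attribute values of its identifiers, and $\mathrm{cl}$ denotes closure. Let $C$ be the closure of the constants in some catalog instance. A *morphism* is a type-preserving map on a closed superset of $C$ that fixes $C$ and sends rows to rows. Injective morphisms preserve and reflect quantifier-free catalog formulas.

Build an infinite catalog $\mathbb A\supseteq C$ by treating referenced relations first, and adding infinitely many identifiers for each admissible tuple of attribute values. Choosing images in the same order gives the *extension property*:

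> If $Y\subseteq Z$ are finite and closed, every morphism $Y\to\mathbb A$ extends to $Z$ so that $Z\setminus Y$ is mapped injectively outside any prescribed finite set.

Thus every run over the original instance embeds into $\mathbb A$. Conversely, a run over $\mathbb A$ lives in a finite closed subset, which gives a catalog instance. We work over $\mathbb A$ from now on.

Let $A\supseteq C$ be finite and closed. Two tuples, or two facts of one relation, are *$A$-equivalent* if an isomorphism between their closures with $A$ fixes $A$ and maps one to the other. The number of classes of facts or valuations is elementary in $|A|+n$. A set is *$A$-invariant* if it is a union of classes. By the extension property, an update with parameters in $A$ maps $A$-invariant sets of facts to $A$-invariant sets.

**Definition 4.** A *supply over $A$* is a tuple $J=(q,\bar v,B,P)$. Here $q$ is a control state, the valuation $\bar v$ and the finite multiset of facts $B$ have values in $A$, and $P$ is an $A$-invariant set of facts. Its *size* is $|A|+|B|$. Its *members* are the configurations $(q,\bar v,B+D)$, where $D$ is any finite multiset of facts from $P$. We call the facts in $D$ *extra*.

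**Local programs.** A *local program over $A$* has finite control and an initial configuration with values in $A$. Its instructions are insertions, loads, parameter-free updates, steps given by $A$-invariant relations, and `emit` $P$. The last adds an arbitrary fact of an $A$-invariant set $P$. Our local programs use the variables and relations of the given DAB.

**Lemma 1.** *Let $s$ bound $n$, $|A|$, the number of control states, and the numbers of facts in the initial configuration and in a configuration $c$. If a local program over $A$ can cover $c$, it can do so within $F_{\beta+O(1)}(s)$ instructions.*

*Proof.* Enlarge $A$ by the closure of the values of $c$. Record only the control state, the class of the valuation, and the number of facts in each class. This abstraction is a bisimulation. For steps this follows from the extension property. For the other instructions, the class of the tuple produced depends only on the class of the tuple used. The valuation and facts of $c$ are alone in their classes, so covering $c$ is preserved.

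We obtain a vector addition system with states of elementary size, in which updates act as transfers. Without updates, apply (B1). Otherwise, traverse a shortest covering run backwards, retaining only the tokens needed to cover the target. Each instruction adds at most one needed token. The resulting sequence is bad, since otherwise the run could be shortened. Apply (B2). ∎

Next we separate the equalities that a run needs from those that are accidental. Given a graph on values outside $A$, call a morphism *proper* if it fixes $A$, maps no other value into $A$, and gives adjacent values distinct images.

**Lemma 2.** *Suppose a local program over $A$ reaches $c$. There are a finite closed set $V\supseteq A$, a graph on $V\setminus A$ with vertices ordered by age, and a configuration $c^*$ over $V$ such that:*

1. *each vertex has fewer than $w$ older neighbours;*
2. *$\mathrm{cl}(r)\setminus A$ is a clique for each fact $r$ of $c^*$;*
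3. *$c=h_0(c^*)$ for some proper morphism $h_0$ on $V$;*
4. *$h(c^*)$ is reachable for every proper morphism $h$ on $V$.*

*Proof.* We replay the run, maintaining a proper morphism $h_0$ from the replay to the original. We also maintain that the closure of the current valuation, and that of each current fact, is a clique outside $A$.

Consider a step from $\bar x$ to $\bar x'$, and let $\bar x^*$ be the replayed valuation. Then $h_0$ is an isomorphism from $\mathrm{cl}(A\cup\bar x^*)$ to $\mathrm{cl}(A\cup\bar x)$. Extend its inverse to $\mathrm{cl}(A\cup\bar x\cup\bar x')$, using values not yet seen in the replay. This defines the next valuation and extends $h_0$. Turn the closure of the two replayed valuations, minus $A$, into a clique. Treat an emitted fact similarly, with new values for all of its closure outside $A$.

Insertions, loads and updates create no values. Each forms tuples from constants and a single existing clique. For loads, this holds because all previous variables are overwritten. So the invariant is preserved, which gives 2 and 3.

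Every new edge has a new endpoint. A value therefore acquires older neighbours only when it is created, within a clique of size at most $w$. This gives 1. A proper morphism is injective on the union of $A$ with any clique, so it preserves each instruction of the replay. This gives 4. ∎

The next lemma is the core of the argument.

**Lemma 3.** *Suppose a local program over $A$ reaches $c$, and fix $\gamma$ and $s_0\ge\max(n,|A|)$. There are a number $s$ with $s_0\le s\le F_{\gamma+w^2+O(1)}(s_0)$ and a supply $K$ over a superset of $A$, of size at most $|A|+s-s_0$, such that:*

1. *$c$ is a member of $K$;*
2. *the program covers every member of $K$ with at most $F_\gamma(s)$ extra facts.*

*Proof.* Take $V$, $c^*$ and $h_0$ from Lemma 2. For a fact $r$, list the distinct values of $\mathrm{cl}(r)\setminus A$ as $r[1],r[2],\dots$, in an order that is uniform within each $A$-class. A proper morphism $h$ preserves the class of each fact $r$ of $c^*$, and $h(r)[i]=h(r[i])$. An *occurrence* is one copy of a fact in $c^*$.

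*Patterns.* A *pattern over $X\subseteq V\setminus A$* specifies an $A$-class. It makes each position $i$ either *fixed* to a value in $X$, or *free* with a set $Z_i\subseteq X$ of fewer than $w$ values. An occurrence $r$ *matches* the pattern if it has this class and these fixed values, and each free value $r[i]$ is adjacent to all of $Z_i$. The *weight* of the pattern is $\sum_{i\text{ free}}(w-|Z_i|)\le w^2$.

We maintain a set $X$, a set $B^*$ of occurrences, and a list $\Pi$ of patterns over $X$, with two invariants:

- $A\cup X$ is closed and contains the valuation of $c^*$ and the values of $B^*$;
- every occurrence outside $B^*$ matches a pattern in $\Pi$.

Initially $X$ is the closure of the valuation minus $A$, and $B^*$ is empty. The list $\Pi$ has one pattern per class, with all positions free and all $Z_i$ empty.

*A round.* Put $s=s_0+|X|+|B^*|+|\Pi|$ and $t=F_\gamma(s)$. For each pattern in turn, try to select $t$ matching occurrences outside $B^*$, one at a time and without repetition. Let $X^+$ consist of $X$ and the listed values of the occurrences selected so far. An occurrence $r$ may be selected only if, at every free position $i$,

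> $r[i]\notin X^+$, and every neighbour of $r[i]$ in $X^+$ belongs to $Z_i$ or is a fixed value of the pattern.

If all selections succeed, stop. Otherwise selection gets stuck at some pattern $\pi$. Add the selected occurrences to $B^*$. Let the new $X$ be the closure of $X^+$ and its older neighbours, minus $A$. Replace $\pi$ by all patterns obtained in one of two ways:

- fix a free position to a value of the new $X$;
- at a free position with $|Z_i|<w-1$, add to $Z_i$ a value of $X^+\setminus Z_i$.

To check the second invariant, let $r$ match $\pi$ and lie outside the new $B^*$. Since it could not be selected, some free value $r[i]$ lies in $X^+$ or has a neighbour in $X^+\setminus Z_i$. In the first case we can fix position $i$. In the second we can enlarge $Z_i$, unless $|Z_i|=w-1$. But then $r[i]$ has $w$ neighbours in $X^+$, one of which is younger than it. So $r[i]$ belongs to the new $X$, and we can again fix position $i$.

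*Termination.* All replacements have smaller weight than $\pi$. The natural sum of $\omega^{\mathrm{weight}(\pi)}$ over $\Pi$ therefore decreases in every unsuccessful round, and it stays below $\omega^{w^2+1}$. Its coefficients and exponents are at most $s$. The new $s$ is polynomial in $t$, hence at most $F_{\gamma+O(1)}(s)$. The initial $s$ is elementary in $s_0$. By (B3), the final $s$ satisfies the stated bound.

*The supply.* For $\pi\in\Pi$, let $P_\pi$ consist of the facts $e$ of its class such that $e[i]=h_0(a)$ at each position fixed to $a$, and $e[i]\notin h_0(Z_i)$ at each free position. Let $K$ be the supply over $A\cup h_0(X)$ with the control state and valuation of $c$, multiset $h_0(B^*)$, and set $\bigcup_\pi P_\pi$. If $r$ matches $\pi$, properness gives $h_0(r)\in P_\pi$. This proves 1.

For 2, take at most $t$ extra facts. Assign to each fact $e\in P_\pi$ its own occurrence $r$ selected for $\pi$ in the final round. Define $h$ to agree with $h_0$ on $A\cup X$, and put $h(r[i])=e[i]$. The free values of selected occurrences are outside $X$ and are not shared, so $h$ is well defined. Its domain is a union of closed sets on each of which it is a morphism.

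We check that $h$ is proper. It maps nothing outside $A$ into $A$. Edges within $X$ are respected by $h_0$. Edges within one occurrence are respected because the $e[i]$ are distinct. By the selection rule, the only remaining edges connect a free value $r[i]$ to $Z_i$, and these are respected by the definition of $P_\pi$.

Extend $h$ to $V$ using new values. It remains proper, so $h(c^*)$ is reachable. This configuration covers the chosen member of $K$. ∎

**Proof of Theorem 1.** We prove the following by induction on $m$, with $\gamma_m=\beta+O(mw^2)$.

> Let $s_0$ bound $n$ and the size of a supply $J$. If some member of $J$ reaches `bad` in at most $m$ phases, then some member does so in at most $m$ phases and $F_{\gamma_m}(s_0)$ instructions.

The theorem follows by taking the supply over $C$ whose only member is the initial configuration. The case $m=0$ is immediate. For the inductive step, let $J=(q,\bar v,B,P)$ be over $A$, and consider a run with $m+1$ phases.

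Suppose first that the run starts with an update $f$ with parameters. These lie in $A$. So the successors of members of $J$ are exactly the members of a supply $(q',\bar v,f(B),f(P))$ of the same size. Apply the induction hypothesis to it.

Otherwise, call a relation *sealed* if the first phase joins it, and *open* if not. Keep only the instructions that do not insert into sealed relations, join open ones, or update with parameters. We turn them into a local program $L$ over $A$, whose repository holds only open facts.

The program $L$ starts with the open part of $B$, and first emits any number of open facts from $P$. Its control state additionally stores a pair $(B',P')$, initially the sealed parts of $B$ and $P$. Sealed relations are handled as follows.

- A `has` tests membership in $B'$ or $P'$.
- A `take` either removes its fact from $B'$, or tests membership in $P'$ and changes nothing.
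- A `load` guesses the new valuation and then acts as `has` or `take`.
- An update replaces $B'$ and $P'$ by their images.

These are $A$-invariant steps, and the number of control states is elementary in $s_0$. The program has two properties.

**(a)** It can mimic the first phase of our run. It then reaches a configuration $c$ with the correct valuation and open facts, while the actual sealed facts consist of $B'$ and facts from $P'$.

**(b)** Suppose $L$ reaches a configuration with stored pair $(B',P')$ in $\ell$ instructions, and $D$ is a finite multiset from $P'$. Then a phase of length at most $\ell$, from some member of $J$, covers the corresponding configuration with sealed facts $B'+D$.

For (b), choose the extra facts of the member as follows. Include the emitted facts. For each sealed fact that $L$ used from its stored invariant set, and for each fact of $D$, include a separate preimage in $P$ under the preceding updates.

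Apply Lemma 3 to the configuration $c$ from (a), with $\gamma=\gamma_m$, obtaining $K$ and $s$. Add the final $B'$ and $P'$ to the multiset and the invariant set of $K$. This gives a supply $J'$ of size at most $s$, which contains the configuration at the end of the first phase.

By induction, some member $c'$ of $J'$ reaches `bad` in at most $m$ phases and $t=F_{\gamma_m}(s)$ instructions. Each instruction requires at most one fact, so we may assume that $c'$ has at most $t$ extra facts. By Lemma 3, $L$ covers the open part of $c'$ with stored pair $(B',P')$. By Lemma 1, it does so within $F_{\beta+O(1)}(t)$ instructions. By (b), a phase of at most this length covers $c'$ from a member of $J$.

Append the run from $c'$. The total length is at most $F_{\gamma_m+w^2+O(1)}(s_0)$, as required. ∎

For staged DABs we have $m\le2n$. The bound of Theorem 1 is then at most $F_{\beta+\omega}$ of an elementary function of the input size. Guessing a run of this length, together with the catalog rows it uses, proves the upper bounds of Theorem 2.

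### 3.3 Lower Bounds

We reduce from halting of a deterministic Minsky machine of size $n\ge2$ whose counters sum to at most $F_{\beta+\omega}(n)$. This problem is $\mathbf F_{\beta+\omega}$-complete [18, §2.3.2]. In this subsection $n$ denotes the size of that machine. The DAB has one infinite type and no catalog, and the property says that the process completes.

**Programs.** We write structured programs with nondeterministic choices and blocking tests, which translate directly into DAB blocks. Arbitrary finite control is simulated by a loop with a program counter. Variables can survive a load: insert them into an otherwise empty relation beforehand, and load them back afterwards.

We can therefore represent counters by multiplicities of facts, with increments and blocking decrements. If conditional updates are allowed, we can also reset a counter by marking its facts as dead. A procedure computes a number *weakly* if no execution produces more and some execution produces exactly that number. To copy a counter weakly, move tokens to an auxiliary counter while incrementing the target, and then move tokens back.

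**Rulers.** A *ruler of length $N$* is a set of edges $(u_0,u_1),\dots,(u_{N-1},u_N)$ with distinct $u_i$ and $u_0$ the constant $0$. We store it as the set of all facts $E(\ell,u,v)$ with a given *label* $\ell$. A program that knows $\ell$ and $u_N$ can move variables along the ruler using `has`. These variables are counters bounded by $N$, with exact zero tests.

It thus suffices to obtain a ruler of length at least $F_{\beta+\omega}(n)$. The difficulty is that the phase that inserts its edges cannot check that the vertices are distinct. We let a second phase check a sequence of rulers, using each one to certify the next.

**Generator and verifier.** Fix a nondecreasing function $g\ge F_\beta$, to be chosen below. Put $N_0=n$, $N_i=g(N_{i-1})$, $W_i=2^{N_i^2}$ and $d=n+1$. Labels are sequences of at most $d$ nonzero values, padded with zeros.

The first phase inserts a ruler of $n$ edges between constants, under a reserved label. It then calls the following procedure on the empty label. Calls are numbered $i=1,2,\dots$ in the order in which they start.

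```
Gen(ℓ), call number i:
  u := 0
  repeat at most N_i times:
    choose v ≠ 0; insert E(ℓ,u,v); u := v
    insert at most W_i copies of T(ℓ,v)     (only if β = ω)
    if |ℓ| < d then Gen(ℓv)
```

The second phase calls the following procedure on the empty label.

```
Ver(ℓ), call number i:
  check ℓ, using the ruler of the previous call
        (or the initial ruler, if i = 1)
  for each v = u_1, ..., u_{N_i} on the ruler labelled ℓ:
    if |ℓ| < d then Ver(ℓv)
```

Both recursions unfold into $d+1$ nested loops. Only $E$ and $T$ will be joined, and only the first phase inserts into them. All conditional updates will be parameter-free, so the DAB is staged.

Call number $i$ of `Gen` is *full* if it makes $N_i$ iterations with distinct values $v$. Its edges then form a ruler. Our implementations will satisfy two requirements.

- **(G)** Call $i$ of `Gen` respects its bounds, provided all earlier calls are full.
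- **(V)** Suppose the previous ruler has length $N_{i-1}$, and the facts labelled $\ell$ come from a single call respecting the bounds $N_i,W_i$. Then the check completes only if that call is full, and it returns the last vertex.

Moreover, everything can complete if each call of `Gen` reaches its bounds and uses a prefix of one fixed sequence of distinct values, beginning with the vertices of the initial ruler.

Suppose the first $i$ checks complete. We claim that the first $i$ calls of the two procedures have the same labels, that these calls of `Gen` are full, and that no other call of `Gen` shares a label with any of them.

Assume this for $i-1$. Both procedures traverse the children of the certified calls in the same depth-first order, so their next labels agree. The next label is unique in `Gen`: either it is the root label, or its parent has a unique label and chose distinct values. Now (G) and (V) prove the claim for $i$.

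Consider a call at depth $d-h$ whose preceding ruler has length $N$. Let $T_h(N)$ be the length of the last ruler in its subtree. Then
$$T_0=g,\qquad T_{h+1}(N)=T_h^{\,g(N)}(g(N))\ge T_h^{\,N+1}(N).$$
Hence $T_h\ge F_{\beta+h}$, and the final ruler has length at least $F_{\beta+n+1}(n)=F_{\beta+\omega}(n)$. We simulate the Minsky machine on it. The process can complete exactly when the machine halts. It remains to implement (G) and (V).

**Without conditional updates.** Take $g(N)=N+1$. The generator keeps $N_i$ as the sum of a counter and its auxiliary counter. Each call weakly copies this number into a counter reserved for its depth, and each iteration decrements that counter. Full earlier calls at this depth leave no tokens behind, which gives (G).

The check walks along the previous ruler and verifies that each of its edges also occurs with label $\ell$. It then finds one further edge with label $\ell$, from the last vertex to some $z$. A second walk verifies that $z$ differs from every previous vertex. These are $N_i$ distinct facts, so there are no others with this label. The generator inserted them as a walk from $0$, so its call was full. This proves (V) and $\mathbf F_\omega$-hardness.

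**With conditional updates: the generator.** Fix a deterministic counter machine $H$ computing $F_\omega$ with counters elementary in its output [18, Theorem 5.1]. Let $g(N)$ be the largest sum of counters in a run of $H$ on an input at most $N$. Then $g$ is nondecreasing and $g\ge F_\omega$. Also, $g(N)$ is computable with counters elementary in $F_\omega(N)$.

To compute $g(N)$ weakly, start with a pool holding a weak copy of $N$, and repeat the following round any number of times.

1. Move at most $N$ tokens from the pool to the input of $H$.
2. Simulate $H$, drawing increments from the pool and returning decrements to it. Execute each zero branch by resetting the tested counter.
3. Just before some increment, stop and reset the pool. Move tokens from the counters of $H$ back to the pool, reset those counters, and add one new token to the pool.

A round that loses a token does not increase the total. In a round that loses none, $H$ ran faithfully and was about to exceed the old total, so the new total is at most $g(N)$. Conversely, a lossless round exists whenever the total is at least $N$ and less than $g(N)$.

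The generator can therefore compute each $N_i$ weakly and keep a weak copy for each depth. From this copy it computes $W_i$ weakly by repeated doubling. Resetting loop counters before use gives (G).

**With conditional updates: the verifier.** The check needs exact arithmetic on numbers much larger than its ruler.

**Lemma 4.** *Fix $k$. Given a ruler of length $N\ge2$, a DAB can simulate a program with counters and zero tests so that every completed simulation is faithful. Every terminating execution whose counters sum to at most $F_N^k(F_\omega(N))$ has a completed simulation. The simulation itself joins only $E$, and its updates are parameter-free.*

*Proof.* We first implement counters $a_0,\dots,a_N$. The value $a_r$ is the number of facts $\mathit{Cell}(\ell,u_r,\mathtt{live})$, where $\ell$ labels the ruler.

We can compare the position of a loaded fact with a position $r$ held in the saved variables. Put copies of both positions, with their label, into two one-tuple relations. Alternately load each copy, move it one edge backwards, and store it again, until one reaches $0$. The control flow records the outcome.

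To decrement $a_r$, remove a live fact and verify that its position is $r$. To *clear below $r$*, repeatedly remove a live fact, verify that its position is at least $r$, and reinsert it as `kept`. At any point, stop and apply an update that turns `live` into `dead` and `kept` into `live`. This empties $a_0,\dots,a_{r-1}$. It may lower the other counters, but it need not.

With one more counter $x$, define
$$\Phi=F_N^{a_N}(\cdots F_1^{a_1}(F_0^{a_0}(x))\cdots).$$
This is strictly increasing in every counter. It is preserved, in both directions, by the following rules:

- decrement $a_0$ and increment $x$;
- for $r\ge1$, if all counters below $r$ are zero, decrement $a_r$ and set $a_{r-1}=x+1$.

The first rule and its inverse can be implemented exactly. For the second, move some $x'\le x$ tokens to an auxiliary counter. Meanwhile change $a_{r-1}$ by $x'+1$, upwards in the forward direction and downwards in the backward direction. Then reset $x$, move tokens back to it, and reset the auxiliary counter. In the forward direction, first clear below $r$ and decrement $a_r$. In the backward direction, finish by clearing below $r$ and incrementing $a_r$. Each implementation amounts to an exact rule preceded and followed by possible losses, and each can be exact.

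The simulation proceeds in four parts.

1. Reset all its counters. Using the ruler, set $x=N$ and $a_N=N+1+k$. Now $\Phi=F_N^k(F_\omega(N))$.
2. Apply forward rules any number of times.
3. Run the program with $x$ as its token pool, executing zero branches by resets. Afterwards move tokens back to $x$ and reset the program's counters.
4. Apply backward rules. Finally verify by decrements that $x\ge N$ and $a_N\ge N+1+k$.

During part 3, count the program's tokens as part of $x$. Then $\Phi$ never increases, and an incorrect zero branch strictly decreases it. The final test therefore excludes incorrect branches. Conversely, exact forward rules can move the whole value of $\Phi$ into $x$, and exact backward rules undo them. ∎

We have $F_N(x)\ge2^x$ for $N\ge2$. A suitable constant $k$ thus lets the check compute $M=N_i$, $W=W_i$ and the numbers below exactly, while also executing `has` and `take`. For $0\le r,s<M$, put
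$$\mu_{rs}=2^{rM+s}\quad(r\ne s),\qquad \mu_{rr}=W-\sum_{s\ne r}\mu_{rs}>0 .$$

For each pair $r<s$, the check chooses two distinct values $y_{rs}$ and $y_{sr}$. It takes $\mu_{rs}$ copies of $T(\ell,y_{rs})$ and $\mu_{sr}$ copies of $T(\ell,y_{sr})$. For each $r$, it also chooses a value $y_{rr}$ and takes $\mu_{rr}$ copies of $T(\ell,y_{rr})$. Each value is forgotten once its copies have been taken.

In total the check takes $MW$ facts. If it completes, the generator must have made $M$ iterations with $W$ copies each, and all copies have been taken. So the number of copies taken of any value $y$ is a multiple of $W$. Substituting the definition of $\mu_{rr}$ gives
$$\sum_{r\ne s,\ y_{rs}=y}2^{rM+s}\ \equiv \sum_{r\ne s,\ y_{rr}=y}2^{rM+s}\pmod W .$$
Both sides lie in $[0,W)$, so they are equal. Uniqueness of binary expansions gives $y_{rs}=y_{rr}$ for all $r,s$. Consequently, for $r\ne s$,
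$$y_{rr}=y_{rs}\ne y_{sr}=y_{ss}.$$
The generator therefore used $M$ distinct values, and its call was full. The check finds the last vertex by walking $M$ edges.

Conversely, if the call was full and inserted all copies, the check succeeds with $y_{rs}=u_{r+1}$. This proves (V) and completes the proof of Theorem 2. ∎

### 3.4 Undecidable Relaxations

**Proof of Theorem 3.** In each case we build a ruler of nondeterministically chosen length and simulate a two-counter machine on it. The process can complete exactly when the machine halts.

1. In a loop, choose $z$, walk along the current ruler to verify that $z$ is new, and append an edge to $z$. Nothing is ever deleted from $E$.
2. Use the same program, with an additional flag column in $E$. Replace `has` $E(x,y)$ by an update that flags exactly the facts with endpoints $x,y$, followed by a non-deleting load of a flagged fact. Save and restore the variables around the load. No join remains.
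3. Declare the first column of $E$ a key. The first phase inserts arbitrary pairs. The second follows $E$ from $0$ until it first meets $1$. Since $E$ is functional, a walk that finishes is simple, and its edges form a ruler. Forward moves from vertices other than $1$ stay on it. Implement a backward move by walking from $0$ to the predecessor.
4. The first phase appends edges to fresh values, which needs no join. The second runs the machine. ∎

## 4 Conclusion and Discussion

With acyclic catalogs and multiset insertion, locality need only be enforced on cycles that fill the relation concerned. A process may collect data, then compare and consume them with arbitrary positive joins, and repeat this through a fixed number of stages. The condition can be checked on the control graph.

The argument depends on a feature of DABs that is easy to overlook: an input can never be required to be globally fresh. A local phase can therefore force its new values to differ only from few others. Once it produces sufficiently many tuples, it could have arranged them in almost any way. Fresh inputs and repository keys both defeat this argument, and Theorem 3 shows that both also defeat decidability.

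The exceptional part of the repository can still be very large, and a later phase can certify its structure. This explains the complexity. By Lemma 1, completion of a local DAB is decidable in Ackermannian time, and in elementary time without conditional updates. One additional phase raises these bounds to $\mathbf F_{\omega\cdot2}$ and $\mathbf F_\omega$, respectively.

We have not treated set insertion without a declared key, ordered or arithmetic data, or multiple cases. Our decision procedure is a bounded search and is not meant for implementation. A practical direction is to use supplies as invariants between stages, to cut off the diverging preimages described in Section 3.1.
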